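# MAX-PLUS-ALGEBRAIC SINGULAR VALUE, QR AND SYMMETRIC EIGENVALUE DECOMPOSITIONS — A STRONGLY POLYNOMIAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The singular value and QR decompositions in the symmetrized max-plus algebra can be formulated as Extended Linear Complementarity Problems (ELCPs). We show that an arbitrary solution of such an ELCP need not reflect the given matrix. We therefore ask for decompositions that consist of the leading terms of a conventional decomposition of a matrix of exponentials. For every $m\times n$ matrix we compute singular value and QR decompositions of this kind, and for every symmetric matrix an eigenvalue decomposition, with $O((m+n)^3)$ additions, subtractions and comparisons on numbers of polynomial length. No genericity assumption is made on the input; the coefficients of the exponentials are chosen by the algorithm. The proof expresses all eigenvectors in terms of optimal assignments and longest paths.

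**Keywords:** max-plus algebra, matrix decompositions, complementarity problems, assignment problem, algorithms

## 1. INTRODUCTION

The singular value decomposition (SVD) and the QR decomposition (QRD) are basic tools of linear system theory. With applications to discrete event systems in mind, De Schutter and De Moor (1997; 1998; 2002) proved that both have analogues in the symmetrized max-plus algebra. They replace each entry $a$ by an exponential $ce^{at}$, decompose the resulting real matrix, and keep the leading terms as $t\to\infty$. They left the development of efficient algorithms open. For computation they proposed the Extended Linear Complementarity Problem (ELCP), and De Schutter *et al.* (2002) list both decompositions among the applications of their three ELCP solution methods. None of these methods has a polynomial time bound.

Speed is not the only difficulty. We shall see that for matrices of size at least $4\times4$ the equations of the SVD always have a solution that depends only on the size and the norm of the matrix. So finding one solution of the ELCP is not enough. What is needed is a decomposition of the kind produced by the existence proof. We call such a decomposition *liftable*.

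Our main result is a strongly polynomial algorithm for a liftable SVD and QRD of any matrix, and for a liftable eigenvalue decomposition (EVD) of any symmetric matrix. Like the Hungarian method, it uses a cubic number of operations. Ties, zero entries and rank deficiency are all allowed. The algorithm selects the coefficients $c$, and the signs in the result may depend on that selection. However, the exponents of the nonzero singular values and eigenvalues, and of their vectors, are correct for almost all coefficients, up to ordering.

The closest earlier work is the following. Akian *et al.* (2016) obtained the generic exponents of eigenvalues from a parametric assignment problem, and Hook (2015) did so for singular values. The exponents of our singular values are Hook's. Hook and Tisseur (2017) treated the exponents of LU factors. Asymptotics of eigenvectors are known under nondegeneracy conditions (Akian *et al.*, 2004) and for positive definite matrices over symmetrized tropical algebras (Akian *et al.*, 2024). The idea of defining tropical eigenvectors through cofactors appears in (Izhakian and Rowen, 2011) and (Nishida *et al.*, 2020). To our knowledge, no polynomial-time method was known for the complete orthogonal factors, with their signs, of an arbitrary matrix. The key step is to select a row of cofactors in which leading terms cannot cancel.

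Section 2 contains the definitions. In Section 3 we determine the eigenvectors of a real symmetric matrix whose entries have well-separated magnitudes. In Section 4 we reduce the three decompositions to that case, and Section 5 gives an example.

## 2. BACKGROUND MATERIAL

### 2.1 *Symmetrized max-plus algebra*

The symmetrized max-plus algebra $\mathbb S$ (Baccelli *et al.*, 1992) contains the zero element $\varepsilon=-\infty$ and, for each $a\in\mathbb R$, a positive element $a$, a negative element $\ominus a$ and a balanced element $a^\bullet$. We call $a$ the *exponent* of these three elements and denote it by $|\cdot|_\oplus$. The positive elements, the negative elements and $\varepsilon$ are called *signed*.

The product $\otimes$ adds exponents and multiplies signs, and a balanced factor gives a balanced product. The sum $\oplus$ selects the term with the larger exponent. Two different elements with the same exponent $a$ have sum $a^\bullet$. Equality is replaced by the *balance* relation: $x\nabla y$ if $x\ominus y$ is balanced or $\varepsilon$.

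These notions extend to matrices in the usual way. We write $\mathbf E$ for the max-plus identity matrix and put $\|\mathbf A\|_\oplus=\max_{i,j}|a_{ij}|_\oplus$.

### 2.2 *Matrix decompositions and the ELCP*

An SVD and a QRD of $\mathbf A\in\mathbb S^{m\times n}$, and an EVD of a symmetric $\mathbf A$, are defined respectively by

$$\mathbf A\,\nabla\,\mathbf U\otimes\boldsymbol\Sigma\otimes\mathbf V^T,\qquad \mathbf U^T\otimes\mathbf U\,\nabla\,\mathbf E,\qquad \mathbf V^T\otimes\mathbf V\,\nabla\,\mathbf E, \tag{1}$$

$$\mathbf A\,\nabla\,\mathbf Q\otimes\mathbf R,\qquad \mathbf Q^T\otimes\mathbf Q\,\nabla\,\mathbf E, \tag{2}$$

$$\mathbf A\,\nabla\,\mathbf X\otimes\boldsymbol\Lambda\otimes\mathbf X^T,\qquad \mathbf X^T\otimes\mathbf X\,\nabla\,\mathbf E. \tag{3}$$

All factors have signed entries, and $\mathbf U,\mathbf V,\mathbf Q,\mathbf X$ are square. The matrices $\boldsymbol\Sigma$ and $\boldsymbol\Lambda$ are diagonal, with $\|\mathbf A\|_\oplus=\sigma_1\ge\sigma_2\ge\dots$ in $\mathbb R\cup\{\varepsilon\}$. The matrix $\mathbf R$ is upper triangular with $\|\mathbf R\|_\oplus\le\|\mathbf A\|_\oplus$.

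The ELCP approach solves these balances. They admit solutions that say almost nothing about $\mathbf A$.

**Lemma 1.** Let $m,n\ge4$. There are matrices $\mathbf U,\mathbf V$ such that (1) holds for *every* $\mathbf A\in\mathbb S^{m\times n}$, with $\sigma_1=\dots=\sigma_4=\|\mathbf A\|_\oplus$ and all other $\sigma_k=\varepsilon$.

**PROOF.** Give all entries of $\mathbf U$ the exponent $0$. Let the rows of its leading $4\times4$ block have signs $(++++)$, $(++--)$, $(+-+-)$ and $(+--+)$. Let the remaining diagonal entries be negative and all other entries positive. Any two columns agree in the first row and differ in another row, so $\mathbf U^T\otimes\mathbf U\,\nabla\,\mathbf E$.

Construct $\mathbf V$ in the same way and negate its first column. The first four signs in a row then have product $+$ in $\mathbf U$ and product $-$ in $\mathbf V$. Hence both signs occur among $u_{ik}\otimes v_{jk}$, $k=1,\dots,4$. So every entry of $\mathbf U\otimes\boldsymbol\Sigma\otimes\mathbf V^T$ equals $\|\mathbf A\|_\oplus^\bullet$, which balances every entry of $\mathbf A$. $\square$

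### 2.3 *Liftable decompositions*

A real function $f$ has *leading term* $\varepsilon$ if $f(t)=0$ for all large $t$. It has the signed leading term $x\ne\varepsilon$ if, for large $t$, the number $f(t)e^{-|x|_\oplus t}$ has the sign of $x$ and its modulus is bounded away from $0$ and $\infty$.

**Definition 2.** A *lift* of $\mathbf A$ is a matrix $\tilde{\mathbf A}(t)$ with entries $c_{ij}e^{|a_{ij}|_\oplus t}$, where $c_{ij}$ is a nonzero constant with the sign of $a_{ij}$. Either sign is allowed if $a_{ij}$ is balanced, and the entry is $0$ if $a_{ij}=\varepsilon$. A decomposition of $\mathbf A$ is *liftable* if its factors consist of the leading terms of the factors in the corresponding conventional decomposition of some lift (a symmetric lift in the case of the EVD).

**Lemma 3.** Factors obtained in this way satisfy the conditions of Section 2.2.

**PROOF.** Leading terms are multiplicative. If a finite sum of functions with leading terms vanishes for large $t$, then either all of them vanish or both signs occur at the largest exponent. This turns each identity between the real factors into a balance. A balance remains true if one side is replaced by the balanced element with the same exponent, which covers balanced entries of $\mathbf A$. The norm conditions hold because orthogonal factors preserve the Frobenius norm. $\square$

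### 2.4 *The assignment problem*

Consider an $N\times N$ matrix of weights $w_{ij}$ that belong to an ordered abelian group or equal $-\infty$, with a finite diagonal. A *$k$-assignment* $M$ is a set of $k$ positions of finite weight in distinct rows and columns. Its weight $w(M)$ is the sum of their weights.

Let $M_k$ be a heaviest $k$-assignment and put $\mu_k=w(M_k)-w(M_{k-1})$. Then $\mu_1\ge\dots\ge\mu_N$. The Hungarian method (Kuhn, 1955; Edmonds and Karp, 1972) computes $M_0,\dots,M_N$ with $O(N^3)$ additions, subtractions and comparisons. For each $k<N$ it also gives potentials satisfying

$$y_i+z_j\ge w_{ij},\qquad y_i\ge\mu_{k+1},\qquad z_j\ge0. \tag{4}$$

Equality holds, respectively, on $M_k$, on the rows not used by $M_k$, and on the columns not used by $M_k$. All intermediate values are sums and differences of $O(N)$ weights.

We call $k$ a *breakpoint* if $k\in\{0,N\}$ or $\mu_k>\mu_{k+1}$.

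## 3. THE LINK BETWEEN EIGENVECTORS AND ASSIGNMENTS

In this section $\mathbf S$ is a real symmetric $N\times N$ matrix with nonzero diagonal entries, and $w_{ij}=\log|s_{ij}|$. Let $\mathbf w$ be the vector of finite weights, indexed by unordered pairs $\{i,j\}$ with $i=j$ allowed. Call an integer vector *small* if its components have modulus at most $8N$. We assume that $\mathbf S$ is *$\Theta$-separated* for some $\Theta>0$, which means that

$$|\mathbf q^T\mathbf w|\ge\Theta\qquad\text{for every small }\mathbf q\ne\mathbf 0. \tag{5}$$

If position $(i,j)$ is drawn as an arc $i\to j$, an assignment $M$ becomes a disjoint union of paths and cycles. We use the following terminology.

- $M$ is *principal* if it consists of cycles only.
- The *type* $\boldsymbol\tau(M)$ counts the arcs of $M$ on each unordered pair, so $w(M)=\boldsymbol\tau(M)^T\mathbf w$. Two assignments have the same type if and only if they differ by reversing some paths and cycles.
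- $\deg_iM$ is the sum of the in-degree and the out-degree of $i$. It depends linearly on the type.
- $\ell(M)$ is the number of cycles of length at least $3$.

For a principal $M$, regarded as a permutation of the indices it uses, put

$$D(M)=2^{\ell(M)}\operatorname{sgn}(M)\prod_{(i,j)\in M}s_{ij}.$$

**Lemma 4.** If $k$ is a breakpoint, then $M_k$ is principal.

**PROOF.** This is clear for $k=0$ and $k=N$. Otherwise, suppose that some component of $M_k$ is a path. Form $M'$ by replacing the path with 2-cycles on its first, third, … arcs, and form $M''$ by using its second, fourth, … arcs. Then $w(M')+w(M'')=2w(M_k)$.

If the path has odd length, the two assignments have sizes $k+1$ and $k-1$, which contradicts $\mu_k>\mu_{k+1}$. If it has even length, they are heaviest $k$-assignments of different types, which contradicts (5). $\square$

Fix consecutive breakpoints $k<k'$, and put $d=k'-k$ and $\mu=\mu_{k+1}$. The reduced weight $h(M)=w(M)-\mu|M|$ is maximal over all assignments at $M_k,\dots,M_{k'}$. Choose an index $p$ that is used by $M_{k'}$ but not by $M_k$. Then $\deg_pM_k=0$ and $\deg_pM_{k'}=2$.

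Separation does not exclude ties in $h$, because $\mu$ is itself a combination of weights. The next lemma shows that the degree at $p$ detects all such ties.

**Lemma 5.** We have $d\le2$. If $\deg_pM=\deg_pM'$, then either $M$ and $M'$ have the same type or $|h(M)-h(M')|\ge\Theta/2$.

**PROOF.** For arbitrary assignments $M,M'$ we have $d\,(h(M)-h(M'))=\mathbf q^T\mathbf w$ with

$$\mathbf q=d\,\big(\boldsymbol\tau(M)-\boldsymbol\tau(M')\big)-\big(|M|-|M'|\big)\big(\boldsymbol\tau(M_{k'})-\boldsymbol\tau(M_k)\big).$$

This vector is small. If $\mathbf q=\mathbf 0$, then taking degrees at $p$ gives

$$d\,(\deg_pM-\deg_pM')=2\,(|M|-|M'|). \tag{6}$$

For $M=M_{k+1}$ and $M'=M_k$, condition (5) forces $\mathbf q=\mathbf 0$. Then (6) shows that $d$ divides $2$.

Now let the degrees at $p$ be equal. If $\mathbf q=\mathbf 0$, then $|M|=|M'|$ by (6), so the types agree. If $\mathbf q\ne\mathbf 0$, then (5) gives the stated bound. $\square$

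We now construct $d$ approximate eigenpairs for these two breakpoints.

**(a) Eigenvalues.** Put

$$\hat\lambda=\frac{D(M_{k'})}{D(M_k)}\quad\text{if }d=1,\qquad\qquad \hat\lambda=\pm\left|\frac{D(M_{k'})}{D(M_k)}\right|^{1/2}\quad\text{if }d=2. \tag{7}$$

Steps (b) and (c) are carried out for each value of $\hat\lambda$.

**(b) Graph.** If $\mu>w_{jj}$, put $b_{jj}=\hat\lambda$ and $\omega_{jj}=\mu$. In all other positions put $b_{jl}=-s_{jl}$ and $\omega_{jl}=w_{jl}$. Extend $M_k$ by fixed points to a permutation $\pi$, so that $\pi(p)=p$. For each $j\ne p$ and each $l\neq\pi(j)$ with $b_{jl}\ne0$, draw an arc

$$l\to\pi(j)\qquad\text{with weight }\ \omega_{jl}-\omega_{j\pi(j)}\ \text{ and gain }\ -b_{jl}/b_{j\pi(j)}. \tag{8}$$

**(c) Eigenvector.** Put $\hat x_p=1$, and put $\hat x_i=0$ if $i$ cannot be reached from $p$. For any other $i$, choose a heaviest simple path from $p$ to $i$. Change $\pi$ into a permutation $\rho_i$ by setting $\rho_i(p)=i$, and $\rho_i(j)=l$ for each arc $l\to\pi(j)$ of the path. Let $\ell_i$ count the cycles of $\rho_i$ of length at least $3$ that avoid $p$. Define $\hat x_i$ as $2^{\ell_i-\ell(M_k)}$ times the product of the gains along the path.

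All pairs of consecutive breakpoints together give $N$ pairs $(\hat\lambda,\hat{\mathbf x})$.

**Theorem 6.** For every $N$ and every $\delta\in(0,1)$ there is a $\Theta$ with the following property. If $\mathbf S$ is symmetric, has nonzero diagonal entries and is $\Theta$-separated, then its eigenvalues are simple. Moreover, its eigenpairs $(\lambda,\mathbf x)$, suitably scaled, correspond one-to-one to the pairs $(\hat\lambda,\hat{\mathbf x})$, with

$$|\lambda-\hat\lambda|\le\delta|\hat\lambda|,\qquad |x_i-\hat x_i|\le\delta|\hat x_i|\quad\text{for all }i.$$

**PROOF.** It suffices to show that the relative errors tend to $0$ along every sequence of matrices with $\Theta\to\infty$. By passing to subsequences, we may assume that the sign pattern and all combinatorial choices are constant. Then $\hat\lambda e^{-\mu}$ is a nonzero constant. The proof has three steps.

(1) *The eigenvalues.* We have

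$$\det(\lambda\mathbf I-\mathbf S)=\sum_{M\text{ principal}}(-1)^{|M|}\operatorname{sgn}(M)\,\lambda^{N-|M|}\prod_{(i,j)\in M}s_{ij}.$$

Substitute $\lambda=\xi e^\mu$ and divide by $e^{h(M_k)+N\mu}$. The coefficient contributed by $M$ then has modulus $e^{h(M)-h(M_k)}$.

A principal $M$ has degree $0$ or $2$ at $p$, so Lemma 5 compares it with $M_k$ or with $M_{k'}$. Its contribution therefore tends to $0$ unless it has the type of one of these two. The remaining terms are the rescaled form of

$$(-1)^kD(M_k)\lambda^{N-k}+(-1)^{k'}D(M_{k'})\lambda^{N-k'}.$$

By Hurwitz's theorem, each nonzero root of this limit polynomial in $\xi$ is a limit of rescaled eigenvalues. The eigenvalues are real, so these roots are real and are given by (7). Hence for each $\hat\lambda$ there is an eigenvalue with $\lambda/\hat\lambda\to1$. Different values of $\mu$ differ by at least $\Theta$, by (5). So we have found $N$ distinct eigenvalues.

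(2) *No cancellation in the cofactors of row $p$.* Let $\lambda$ be the eigenvalue that corresponds to $\hat\lambda$. Let $C_i$ be the cofactor of position $(p,i)$ in $\lambda\mathbf I-\mathbf S$:

$$C_i=\sum_{\rho:\ \rho(p)=i}\operatorname{sgn}(\rho)\prod_{j\ne p}(\lambda\mathbf I-\mathbf S)_{j\rho(j)}. \tag{9}$$

Since $\lambda\mathbf I-\mathbf S$ is singular, the vector $(C_1,\dots,C_N)^T$ lies in its kernel.

Expand the diagonal factors $\lambda-s_{jj}$ in (9). Each nonzero term is described by the assignment $M$ of the positions at which it contains an entry of $-\mathbf S$. Its modulus is

$$e^{h(M)+(N-1)\mu}\,|\xi|^{N-1-|M|},$$

where $\xi=\lambda e^{-\mu}$ tends to a nonzero constant. For fixed $i$, all these assignments have the same degree at $p$, namely $0$ if $i=p$ and $1$ otherwise. By Lemma 5, those with maximal $h$ have a single type, and all other terms are negligible compared with them.

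Terms of one type differ only by reversing cycles that avoid $p$, since for $i\ne p$ the only path in $M$ runs from $i$ to $p$. Such a reversal changes neither $\operatorname{sgn}(\rho)$ nor the product, because $\mathbf S$ is symmetric. So these terms are equal. If (9) has any nonzero term, and $M$ describes one with maximal $h$, then

$$C_i=(1+o(1))\,2^{\ell(M)}\cdot(\text{the term of }M). \tag{10}$$

(3) *The dominant terms.* A term with maximal $h$ is obtained by maximizing $\sum_{j\ne p}\omega_{j\rho(j)}$ subject to $\rho(p)=i$. Up to a factor $1+o(1)$, it equals $\operatorname{sgn}(\rho)\prod_{j\ne p}b_{j\rho(j)}$. For $i=p$ we can take $\rho=\pi$, because $M_k$ maximizes $h$. In particular $C_p\ne0$, so $x_i=C_i/C_p$ defines an eigenvector.

Let $i\ne p$, and let $\rho$ give a nonzero term. The arcs $\rho(j)\to\pi(j)$ with $j\ne p$ and $\rho(j)\ne\pi(j)$ form a path from $p$ to $i$ in the graph (8), together with disjoint cycles. Their total weight is $\sum_{j\neq p}(\omega_{j\rho(j)}-\omega_{j\pi(j)})$. So $C_i=0$ if $i$ cannot be reached.

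No cycle of the graph has positive weight, since it could be used to improve $\pi$. Hence $\rho_i$ is a maximizer. Finally, $\operatorname{sgn}(\rho_i)/\operatorname{sgn}(\pi)$ has one factor $-1$ for each arc of the path. Dividing (10) by the same formula for $C_p$ gives $x_i=(1+o(1))\hat x_i$. $\square$

We call $\mu$ the *weight* of $\hat\lambda$, and the weight of the chosen path the *weight* of $\hat x_i$. These differ from $\log|\hat\lambda|$ and $\log|\hat x_i|$ by amounts bounded in terms of $N$ alone.

**Lemma 7.** The signs and weights of all $\hat\lambda$ and $\hat x_i$ can be computed from the signs and weights of the entries of $\mathbf S$ with $O(N^3)$ additions, subtractions and comparisons.

**PROOF.** Run the Hungarian method once. At a breakpoint $k<N$ the assignment $M_k$ is principal, so (4) gives $y_j+z_l\ge\omega_{jl}$, with equality if $l=\pi(j)$. The weight of the arc (8) is therefore

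$$z_l-z_{\pi(j)}-(y_j+z_l-\omega_{jl}).$$

The first difference telescopes along a path, and the term in parentheses is nonnegative. So Dijkstra's algorithm finds heaviest paths from $p$ to all vertices in $O(N^2)$ operations. The signs follow from (7) and by multiplication along these paths. This is done $N$ times. $\square$

## 4. THREE DECOMPOSITION ALGORITHMS

**Theorem 8.** Let $\mathbf A\in\mathbb S^{m\times n}$ be arbitrary and put $N=m+n$. A liftable SVD and a liftable QRD of $\mathbf A$ can be computed with $O(N^3)$ additions, subtractions and comparisons. If $\mathbf A$ is symmetric, the same holds for a liftable EVD, with $N=n$.

The operands are sums and differences of $O(N)$ exponents of $\mathbf A$, and integers of $O(N^2\log N)$ bits. In particular, the algorithms are strongly polynomial for rational exponents.

**PROOF.** We encode the problem in a separated symmetric matrix, apply Section 3, and then remove the auxiliary parameters by taking limits.

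(1) *The encoding.* We use weights $(\alpha,\beta,w,\kappa)\in\mathbb Z\times\mathbb Z\times\mathbb R\times\mathbb Z$, ordered lexicographically. Balanced entries of $\mathbf A$ are treated as positive. For the EVD we start from $\mathbf A$ itself. For the SVD and the QRD we start from the symmetric matrix

$$\begin{bmatrix}\varepsilon&\mathbf A\\ \mathbf A^T&\varepsilon\end{bmatrix}.$$

We assign signs and weights as follows.

- An entry $a_{ij}\ne\varepsilon$ and its mirror image keep their sign. Their weight is $(0,0,|a_{ij}|_\oplus,\kappa)$ for the EVD and the SVD, and $(0,-j,|a_{ij}|_\oplus,\kappa)$ for the QRD.
- A diagonal entry of the $N\times N$ matrix that equals $\varepsilon$ gets weight $(-1,0,0,\kappa)$. Its sign is positive, except in the second diagonal block for the SVD and the QRD, where it is negative.
- The remaining entries keep weight $-\infty$.

The numbers $\kappa$ are distinct powers of $8N+1$, one for each unordered pair, with exponents at most $N^2$. We run the algorithm of Lemma 7 on these data. We then normalize each eigenvector by subtracting its largest weight from all its weights. This is within the stated bounds, and it remains to interpret the output.

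(2) *A separated real matrix.* Take $\Theta$ from Theorem 6 with $\delta=1/2$, and put $T=\Theta+8N^3$. Fix a number $\theta\in[0,1]$ for each unordered pair. Let $\mathbf S$ be the real symmetric matrix with the given signs in which an entry of weight $(\alpha,\beta,w,\kappa)$ has modulus

$$\exp(\alpha t_1+\beta t_2+wt+\kappa T+\theta).$$

We take $t$ sufficiently large, $t_2$ sufficiently large given $t$, and $t_1$ sufficiently large given $t$ and $t_2$.

For small $\mathbf q\ne\mathbf 0$, the corresponding combination of the $\kappa$'s is a nonzero integer, and that of the $\theta$'s has modulus at most $8N^3$. There are finitely many such $\mathbf q$. So $\mathbf S$ is $\Theta$-separated, and each small combination of its real weights has the same sign as the corresponding combination of lexicographic weights.

Heaviest assignments, breakpoints, the tests $\mu>w_{jj}$ and comparisons of path weights are all determined by such signs. (A path has fewer than $N$ arcs, and each arc weight has coefficients of modulus at most $4$.) So the choices made in step (1) are valid for $\mathbf S$.

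Theorem 6 now gives $\mathbf S=\tilde{\mathbf X}\tilde{\boldsymbol\Lambda}\tilde{\mathbf X}^T$ with $\tilde{\mathbf X}$ orthogonal and $\tilde{\boldsymbol\Lambda}$ diagonal. Entries computed as zero are zero. Every other entry $f$ of these factors has the computed sign and satisfies

$$K^{-1}\le|f|\,e^{-\alpha t_1-\beta t_2-wt}\le K. \tag{11}$$

Here $(\alpha,\beta,w,\kappa)$ is its computed weight, and $K$ does not depend on $t_1,t_2,t$.

(3) *The EVD.* Fix $t$ and $t_2$, and let $t_1\to\infty$. The added diagonal entries tend to $0$. The factors are bounded, so they converge along a subsequence to an exact EVD of the limit matrix. Boundedness also forces $\alpha\le0$ in (11). Entries with $\alpha<0$ become zero, and entries with $\alpha=0$ keep their sign and their bounds.

In the EVD case every $\beta$ is $0$, and the limit matrix is a lift of $\mathbf A$. So a liftable EVD is obtained by writing $\varepsilon$ where $\alpha<0$, and the computed sign with exponent $w$ where $\alpha=0$.

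(4) *The SVD.* In the other two cases

$$\mathbf S=\begin{bmatrix}\mathbf D_1&\mathbf B\\ \mathbf B^T&-\mathbf D_2\end{bmatrix},$$

where $\mathbf B$ does not depend on $t_1$, and the positive diagonal matrices $\mathbf D_1,\mathbf D_2$ tend to $\mathbf 0$. Split each limit eigenvector of step (3) as $(\mathbf f,\mathbf g)\in\mathbb R^m\times\mathbb R^n$.

If its eigenvalue $\lambda$ is positive, then $\mathbf B\mathbf g=\lambda\mathbf f$ and $\mathbf B^T\mathbf f=\lambda\mathbf g$, and $(\mathbf f,-\mathbf g)$ is an eigenvector for $-\lambda$. Hence the vectors $\sqrt2\,\mathbf f$ and $\sqrt2\,\mathbf g$ are orthonormal left and right singular vectors for all nonzero singular values of $\mathbf B$.

If its eigenvalue is $0$, we claim that $\mathbf f=\mathbf 0$ or $\mathbf g=\mathbf 0$. It is a limit of eigenvectors $(\mathbf f',\mathbf g')$ whose eigenvalues $\lambda'$ have a fixed sign. Suppose that $\lambda'>0$. From $\mathbf B^T\mathbf f'=(\lambda'\mathbf I+\mathbf D_2)\mathbf g'$ and $\mathbf B\mathbf g=\mathbf 0$ we get

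$$\sum_j\big(\lambda'+(\mathbf D_2)_{jj}\big)\,g_j\,g'_j=0.$$

Every term with $g_j\ne0$ is eventually positive, so $\mathbf g=\mathbf 0$. If $\lambda'<0$, the first block row gives $\mathbf f=\mathbf 0$ in the same way. Thus the kernel vectors split into orthonormal bases of $\ker\mathbf B^T$ and $\ker\mathbf B$.

We have obtained a full SVD $\mathbf B=\tilde{\mathbf U}\tilde{\boldsymbol\Sigma}\tilde{\mathbf V}^T$ with known signs and zero entries. Its nonzero entries satisfy (11) with $\alpha=0$, after enlarging $K$. In the SVD case $\mathbf B$ is a lift of $\mathbf A$, and we read off the leading terms as in step (3).

(5) *The QRD.* Here $\mathbf B=\tilde{\mathbf A}\operatorname{diag}(e^{-t_2},\dots,e^{-nt_2})$ for a lift $\tilde{\mathbf A}$ that does not depend on $t_2$. Put $\tilde{\mathbf R}=\tilde{\mathbf U}^T\tilde{\mathbf A}$. Then

$$\tilde r_{kj}=\tilde\sigma_k\,\tilde v_{jk}\,e^{jt_2}\qquad\text{for }k\le\min(m,n), \tag{12}$$

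and any further rows vanish. So $O(N^2)$ more operations give the signs and weights of $\tilde{\mathbf R}$, with bounds of the form (11).

Setting all but the first $k-1$ columns of $\mathbf B$ to zero gives a matrix of rank less than $k$. Hence $\tilde\sigma_k\le\|\tilde{\mathbf A}\|_2\,e^{-kt_2}$, and (12) tends to $0$ for $k>j$ as $t_2\to\infty$.

For fixed $t$ the matrices $\tilde{\mathbf U}$ and $\tilde{\mathbf R}$ are bounded. Along a subsequence they therefore converge to the factors of an exact QRD of $\tilde{\mathbf A}$. As in step (3), entries with $\beta<0$ become zero, and the others have $\beta=0$ and keep their sign and their bounds. This gives a liftable QRD. $\square$

The proof uses special coefficients to break ties. The next theorem shows that the exponents do not depend on this choice.

**Theorem 9.** For Lebesgue-almost all coefficients $c_{ij}$, the nonzero singular values of the lift are simple for large $t$. Their exponents, and the exponents of all entries of the corresponding unit singular vectors, are those computed in Theorem 8, up to the order of singular values with equal exponents. The same holds for the nonzero eigenvalues and their unit eigenvectors in almost all symmetric lifts.

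**PROOF.** By the block form of step (4), it suffices to consider eigenvectors. Let $\mathbf c$ be the vector of coefficients constructed in Theorem 8, with one component for each unordered pair. Choose the numbers $\theta$ so that these components are algebraically independent over $\mathbb Q$. Take $\Theta$ so large that any two values $\hat\lambda$ of the same sign differ by a factor of at least $4$. Then the nonzero eigenvalues remain simple in the limit of step (3).

Let $\mathbf c'$ be any other coefficient vector with algebraically independent components. Almost all vectors have this property.

The germs at $+\infty$ of the functions $e^{at}$, $a\in\mathbb R$, generate a Hardy field over $\mathbb R$. Its real closure is again a field of germs (Robinson, 1972), and it embeds as an ordered field in the real closed field of Hahn series $\sum_a\gamma_ae^{at}$. Leading terms are determined by the order. So we may compute the EVDs of both lifts in this field of series.

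There is a field automorphism of $\mathbb C$ that maps $\mathbf c$ to $\mathbf c'$. Applied to coefficients, it gives an automorphism of the complex Hahn series that preserves exponents. This maps the first lift to the second, maps simple eigenvalues to simple eigenvalues, and maps eigenvectors with $\mathbf x^T\mathbf x=1$ to eigenvectors with the same normalization. For a simple eigenvalue, such a vector is unique up to sign. $\square$

**Remark 10.** One should not expect an efficient algorithm that also minimizes the number of singular values different from $\varepsilon$. If all entries of $\mathbf A$ are $0$ or $\ominus0$, its lifts are the constant real matrices with that sign pattern. A liftable SVD with $\sigma_4=\varepsilon$ then exists if and only if the pattern is attained by a matrix of rank at most $3$. Deciding this is NP-hard (Bhangale and Kopparty, 2015).

## 5. A WORKED EXAMPLE

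We compute the SVD of

$$\mathbf A=\begin{bmatrix}6&\ominus5\\1&4\end{bmatrix}.$$

In the block matrix, indices $1,2$ correspond to the rows of $\mathbf A$ and indices $3,4$ to its columns. We display only the component $w$ of each weight. The breakpoints are $0,2,4$, with $M_2=\{(1,3),(3,1)\}$ and $M_4=M_2\cup\{(2,4),(4,2)\}$. In both stages we take $\hat\lambda>0$.

In the first stage $\mu=6$ and $p=1$. The heaviest paths $1\to3$, $1\to4$ and $1\to4\to2$ give the leading terms $0$, $\ominus(-1)$ and $\ominus(-3)$.

In the second stage $\mu=4$ and $p=2$. The heaviest paths $2\to4$, $2\to4\to3$ and $2\to4\to3\to1$ give $0$, $-1$ and $-3$. Hence

$$\mathbf U=\begin{bmatrix}0&-3\\ \ominus(-3)&0\end{bmatrix},\qquad \boldsymbol\Sigma=\begin{bmatrix}6&\varepsilon\\ \varepsilon&4\end{bmatrix},\qquad \mathbf V=\begin{bmatrix}0&-1\\ \ominus(-1)&0\end{bmatrix},$$

and indeed

$$\mathbf U\otimes\boldsymbol\Sigma\otimes\mathbf V^T=\begin{bmatrix}6&\ominus5\\3^\bullet&4\end{bmatrix}\ \nabla\ \mathbf A.$$

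## 6. CONCLUSIONS AND FUTURE RESEARCH

The max-plus-algebraic SVD, QRD and symmetric EVD can be computed without an ELCP. One run of the Hungarian method and one shortest path computation per vector suffice. Unlike an arbitrary solution of the defining balances, the result consists of the leading terms of a conventional decomposition.

Two questions remain open. The first is whether liftable Hessenberg and real Schur decompositions of nonsymmetric matrices can be found in polynomial time. The second concerns lifts that must preserve a structure, such as the Hankel matrices of realization theory. There, terms containing the same entries can have opposite signs, so step (2) of the proof of Theorem 6 needs a replacement.
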